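# An Entropy Threshold for Learning Feature Interactions with Stochastically Rounded Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-precision training (LPT) stores an embedding table as $m$-bit integers and applies each update by stochastic rounding. Convex analyses describe its cost as an error floor. We ask how many bits it needs to discover a feature interaction at all. In our model, the label has correlation $\delta$ with a product of hidden signs, one from each of $k$ independent fields. The fields contain $n$ features in total and have collision entropies $H_1\ge\dots\ge H_k$. For $d$-dimensional embeddings and sign-normalized updates, the answer is governed by

$$m^*=\log_2\frac1\delta-\frac12\log_2 d+\frac12\sum_{a=3}^kH_a .$$

With $m^*+O(1)$ bits, a product network learns the interaction from a number of samples polynomial in $2^m$, $d$ and the inverse of the smallest feature frequency. Conversely, let $\Gamma=N+dm+\log_2(nT)$. If $m\le m^*-(k-2)\log_2\Gamma-O(1)$, every network with $N$ bits of parameters keeps correlation $O(\Gamma^k2^{-H_2})$ with the interaction for $T$ steps, with high probability, even if an oracle tunes it. This lower bound assumes fixed step sizes and a predetermined schedule of small learning rates. We also treat plain SGD with updates smaller than the step size. It has the same entropy term on factorization machines with a linear loss. On any network with nondegenerate gradients, at fixed $m$ and $d$, it needs exponentially many samples for an isolated interaction of three or more uniform fields.

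## 1 Introduction

A click-through rate (CTR) model looks up one embedding for each categorical field of a sample and passes these embeddings to a neural network. The network is there to capture interactions, such as a user's taste for an item in a particular context. The table holds most of the parameters, so its precision largely determines the memory needed for training.

Quantization-aware training (QAT) does not reduce this memory, because it accumulates updates in full-precision weights. Low-precision training (LPT) keeps only the integers. Xu et al. (2021) used it with 16 bits, and Yang et al. (2020) reached 8 bits with the help of a cache. Li et al. (2023) reached 8 bits by learning a step size for each feature, a method they call ALPT. They then tested how its accuracy depends on the bit width, the embedding dimension and the number of features.

The theory in that work concerns convex losses. There, stochastic rounding (SR) adds an error floor proportional to the step size (Li et al. 2017). Learning an interaction is a different kind of problem, because an embedding receives a useful gradient only after the embeddings of the other fields have become informative. Rounding noise can keep this process from starting. The convex theory does not say when this happens, or whether a better network can prevent it.

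We answer these questions for a planted interaction. The contributions are as follows.

(1) We prove a lower bound on the bit width for arbitrary feature frequencies and an arbitrary network with a bounded number of parameter bits. The parameters may be reset at every step by an oracle that knows the target. The table uses sign-normalized updates, fixed step sizes and small, predetermined learning rates.

(2) We prove an upper bound for the same class of algorithms, which matches up to the slack given in the abstract. The two fields of largest entropy cost nothing, and every further field costs half of its collision entropy. For pairwise interactions the slack is a constant, and quadrupling the dimension is worth one bit.

(3) We show that the obstruction persists without normalization, when updates are smaller than the step size. For factorization machines with a linear loss we obtain the same entropy term. For general networks with nondegenerate gradients we obtain an exponential lower bound on uniform fields, at any fixed bit width and dimension.

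## 2 Preliminaries

Section 2.1 describes the training procedure, and Section 2.2 describes the data. The number of fields $k\ge2$ is fixed. Unless stated otherwise, constants $C,c,K,K_0$ depend only on $k$.

### 2.1 Low-precision training

Feature $i$ of field $a$ has an embedding $\hat w_{a,i}=\Delta_{a,i}\tilde w_{a,i}$. Here $\Delta_{a,i}>0$ is the step size and $\tilde w_{a,i}\in\{-2^{m-1},\dots,2^{m-1}-1\}^d$. We write $L=2^m$ for the number of levels. The quantizer $Q_S$ clips each coordinate to this range and rounds it to an adjacent level, independently and without bias.

Step $t$ draws a fresh sample with features $I=(I_1,\dots,I_k)$ and label $y\in\{\pm1\}$. A network $f_\theta$ maps the $k$ selected embeddings to a score, and the loss is $\ell(yf_\theta)$ with $\ell'<0$. *Plain LPT* updates the selected rows by

$$\hat w_{a,I_a}\leftarrow Q_S\big(\hat w_{a,I_a}-\eta_a^t\,\nabla_a\ell(yf_\theta)\big).\tag{1}$$

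*Normalized LPT* uses the coordinatewise sign of the gradient, as Adam does when its averaging and damping parameters are zero:

$$\hat w_{a,I_a}\leftarrow Q_S\big(\hat w_{a,I_a}+\eta_a^t\,y\operatorname{sgn}\nabla_af_\theta\big).\tag{2}$$

We set $\operatorname{sgn}0=1$. Each field may have its own learning rate $\eta_a^t\ge0$.

### 2.2 Feature interactions

Field $a$ has $n_a$ features with positive frequencies $\pi_a=(\pi_{a,i})_i$. Let $n=\sum_an_a$, and let $\pi_{\min}$ be the smallest frequency. Every feature has a hidden sign $x_{a,i}$. These signs are independent and uniform, and the initial table is independent of them. A sample has independent features $I_a\sim\pi_a$ and a label with

$$\mathbf E[y\mid I]=\delta\,\chi(I),\qquad\chi(I)=\prod_{a=1}^kx_{a,I_a},\qquad0<\delta<1.\tag{3}$$

The *alignment* of a model $f$ is $\mathbf E_I[\chi(I)\operatorname{sgn}f]$. Its accuracy is $\frac12+\frac\delta2$ times its alignment, so alignment 1 is optimal and alignment 0 is guessing. One bit per feature is enough to store an optimal model.

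Put $\nu_a=\|\pi_a\|_2$. The *collision entropy* of field $a$ is $H_a=-\log_2\nu_a^2$. We order the fields so that $H_1\ge\dots\ge H_k$ and define

$$m^*=\log_2\frac1\delta-\frac12\log_2d+\frac12\sum_{a\ge3}H_a,\qquad\text{so that}\qquad2^{m-m^*}=L\sqrt d\,\delta\prod_{a\ge3}\nu_a.\tag{4}$$

## 3 Methodology

Section 3.1 asks whether a suitable network can learn with fewer than $m^*$ bits. Section 3.2 asks whether $m^*$ bits are enough. Section 3.3 removes the normalization.

The following heuristic explains (4). Suppose that the embeddings of field $b$ have correlation $\mu_b$ with its hidden signs. An integer in field $a$ then performs a random walk with bias $\delta\prod_{b\ne a}\mu_b$. A smaller learning rate slows this walk but leaves its bias unchanged. A row of $d$ walks on $L$ levels amplifies the bias by about $L\sqrt d$, while chance alone gives $|\mu_b|\approx\nu_b$. Fields 1 and 2 can therefore reinforce each other once $L\sqrt d\,\delta\prod_{a\ge3}\nu_a$ exceeds a constant.

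### 3.1 Can the network replace the missing bits?

Consider normalized LPT with any family of at most $2^N$ networks $f_\theta$. The family, the step sizes and the learning rates are fixed before the hidden signs are drawn. The parameter $\theta$ used at each step may depend arbitrarily on the hidden signs and on all earlier steps. This includes every way of training a network with $N$ bits of parameters.

Define

$$\bar p=\max_{a,i,t}\frac{\eta_a^t}{\Delta_{a,i}},\qquad\kappa=\max_{a,i,j}\frac{\pi_{a,i}/\Delta_{a,i}}{\pi_{a,j}/\Delta_{a,j}}.$$

We assume that the updates are small:

$$\bar p\le\tfrac12,\qquad K_0\,(d-1)\,\bar p\,\log_2(Ld\kappa)\le1.\tag{5}$$

For $d=1$, this only says that an update is at most half of the step size.

**Theorem 1.** *There is a constant $K_0$ with the following property. Assume the setting above, including (5). Let $\Gamma\ge N+dm+\log_2(nT)$ and $\rho_a=\nu_a\sqrt{dm\Gamma}+\|\pi_a\|_\infty\Gamma$. Suppose that $\tau_1,\dots,\tau_k$ satisfy*

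$$\tau_a\ge K_0\rho_a,\qquad\tau_a\ge K_0L\sqrt d\,\delta\prod_{b\ne a}\tau_b\qquad\text{for all }a.\tag{6}$$

*Then, with probability at least $1-e^{-\Gamma}$, every $f_\theta$ has alignment at most $\prod_a\tau_a$ in absolute value at all times $t\le T$.*

**Corollary 1.** *In the setting of Theorem 1, the following hold.*

*(a) If $m\le m^*-(k-2)\log_2\Gamma-K$, the alignment stays below $(K\Gamma)^k2^{-H_2}$ for $T$ steps, with probability at least $1-e^{-\Gamma}$.*

*(b) Let $k\ge3$, and let every field be uniform on $n_0$ features. Fix $m$, $d$ and $\epsilon>0$, and let $N=o(n_0)$. Then the alignment stays below $\epsilon$ for $e^{\Omega(n_0)}$ steps, with probability $1-e^{-\Omega(n_0)}$.*

All proofs are in Appendix A.

**Remark 1.** Some dependence on $N$ is necessary. A network with $n$ bits that can tell the features apart could store all hidden signs itself.

### 3.2 Is the threshold attained?

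Use a global step size $\Delta$, and let $d'$ be the largest odd number not exceeding $d$. The *product network* is

$$f=\prod_{a=1}^k\sum_{r=1}^{d'}\big(\hat w_{a,I_a,r}+\Delta/2\big).$$

It has no trainable parameters.

**Theorem 2.** *Let $0<\epsilon\le\frac12$ and $m\ge m^*+2\log_2(1/\epsilon)+K$. There is a predetermined schedule satisfying (5), which trains one field at a time, with the following property. From any initial table, normalized LPT on the product network ends with alignment at least $1-\epsilon$, with probability at least $1-\epsilon$. It uses $\mathrm{poly}(L,d,1/\pi_{\min},1/\epsilon)$ samples.*

*For $d=1$, the number of samples is at most $KL^2\pi_{\min}^{-1}\log^3(n/\epsilon)$. For $d=1$, plain LPT with the loss $\ell(z)=-z$ also reaches this alignment from polynomially many samples, using updates smaller than $\Delta$.*

Corollary 1(a) and Theorem 2 together locate the threshold.

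**Corollary 2.** *Suppose that $\delta,\pi_{\min}\ge n^{-O(1)}$, $H_2=\Omega(\log n)$ and $N,d\le n^{o(1)}$. Let $m_{\min}$ be the least bit width at which some algorithm of Section 3.1 reaches alignment $0.9$, with probability $0.9$, from $n^{O(1)}$ samples. Then*

$$m^*-(k-2)\log_2(N+d\log n)-O(1)\ \le\ m_{\min}\ \le\ \max(m^*,1)+O(1).$$

For $m^*\ge1$, the gap is $O(1)$ when $k=2$. It is $O(\log\log n)$ for every $k$ when $N$ and $d$ are polylogarithmic.

**Remark 2.** For $d=1$, the product network under (2) reads only the signs of the shifted weights. One-bit QAT with clipped latent weights and the linear loss therefore follows the Markov chain in the proof of Theorem 2, with move probability $p=1$. On uniform fields it learns from $\tilde O(n_0^{k-1}/\delta^2)$ samples. For $k\ge3$, Corollary 1(b) thus separates one-bit QAT exponentially from the algorithms of Section 3.1 at any fixed bit width and dimension.

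**Remark 3.** Theorem 1 cannot be extended to arbitrary learned feature-wise step sizes. For $d=1$, a sign bit and a step size that tracks the magnitude of the updated weight represent the latent weight of Remark 2 exactly. Learning the step sizes can therefore give an exponential speedup, which setting them in advance cannot give under (5). We make no claim about the particular step-size gradient used by ALPT.

### 3.3 Updates: normalized or plain?

Under (1), the probability of a move depends on the size of the gradient, so Theorem 1 does not apply. We give two results for this case, both with a fixed global step size $\Delta$.

The first concerns the factorization machine $f=\sum_{r\le d}f_r$, where $f_r=\prod_a(\hat w_{a,I_a,r}+\Delta/2)$. The loss is $\ell(z)=-z$, which has the same gradient as the hinge loss while $|f|<1$. Let $m_1^*$ be the value of $m^*$ at $d=1$.

**Theorem 3.** *Run plain LPT on this model from independent uniform integers. The learning rates may depend on the past and on the hidden signs, provided that no coordinate of an update can exceed $\Delta$. Let $\Gamma\ge\log_2(2dT)$ and $\epsilon_0=(K\Gamma)^{k/2}2^{-H_2}$. Suppose that*

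$$m\le m_1^*-\tfrac{k-2}2\log_2\Gamma-K.$$

*Then, with probability at least $1-e^{-\Gamma}$, at all times $t\le T$ every $f_r$ has alignment at most $\epsilon_0$ and satisfies $|\mathbf E_I[\chi f_r]|\le\epsilon_0\mathbf E_I|f_r|$.*

For $d=1$ and polynomial $T$, this matches Theorem 2 up to $O(\log\log n)$ bits.

The second result allows imbalanced labels and additional lower-order effects. Replace (3) by

$$\mathbf E[y\mid I]=F(x_{1,I_1},\dots,x_{k,I_k})=\sum_{A\subseteq[k]}\hat F(A)\chi_A(I),\qquad\chi_A(I)=\prod_{a\in A}x_{a,I_a},$$

where $\|F\|_\infty<1$. Call a set $W$ of fields *isolated* if every $A$ with $\hat F(A)\ne0$ contains either no field of $W$ or at least three.

**Theorem 4.** *Let every field be uniform on $n_0$ features, and let $W$ be isolated. Run plain LPT with networks of any size, where an oracle chooses the network and the learning rates before each step. Assume that every partial derivative of the loss in the embeddings has magnitude in $[g_0,g_1]$ on the grid, with $g_0>0$, and that $\eta_a^tg_1\le\Delta/2$.*

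*For every $\epsilon>0$ there is $c=c(k,F,m,d,g_1/g_0,\epsilon)>0$ such that the following holds for large $n_0$, with probability at least $1-e^{-cn_0}$. At all times $t\le e^{cn_0}$, every function $\phi$ of the selected embeddings with $|\phi|\le1$ satisfies $|\mathbf E_I[\chi_A\phi]|\le\epsilon$ for every $A$ that meets $W$.*

For example, the factorization machine with the logistic loss satisfies the gradient assumption.

## 4 Scalability

We now read the results along the three directions tested by Li et al. (2023). These statements concern the model and algorithms above. We report no experiments.

**Smaller bit widths.** Under the assumptions of Corollary 2, a pairwise interaction has a transition of constant width. A few bits above $m^*$, the model obtains most of the possible advantage over guessing. A few bits below, it obtains a vanishing fraction. The weakest learnable pairwise interaction has strength $\Theta(2^{-m}d^{-1/2})$.

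**Larger embedding dimension.** For pairwise interactions, a row acts through $m+\frac12\log_2d$, although it occupies $md$ bits. Removing one bit must be compensated by about four times as many dimensions, whatever the network. For $k\ge3$, Theorem 2 attains the same gain, but the slack in Corollary 2 leaves open whether a larger gain is possible.

**More categorical features.** A third field that is uniform on $n_0$ features contributes $\frac12\log_2n_0$ bits to $m^*$. Skewed fields are much cheaper. For frequencies proportional to $i^{-\alpha}$, the contributions are as follows, up to additive constants.

| Exponent | Contribution to $m^*$ |
|---|---|
| $0\le\alpha<1/2$ | $\frac12\log_2n_0$ |
| $1/2<\alpha<1$ | $(1-\alpha)\log_2n_0$ |
| $\alpha=1$ | $\log_2\log n_0$ |
| $\alpha>1$ | $0$ |

This is consistent with the finding of Li et al. that admitting millions of rare features did not hurt 8-bit training. It also shows that such a finding need not carry over to fields with flatter frequencies.

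## 5 Related work

The closest work concerns training without full-precision weights and the dynamics of planted problems.

### 5.1 Quantized training

Li et al. (2017) prove the convex bound for SR that Li et al. (2023) build on. They also view SR as a Markov chain and show that lowering the learning rate does not concentrate it near minimizers, in contrast to BinaryConnect (Courbariaux et al. 2015). That observation is our starting point. Yang et al. (2019) prove a lower bound on the error floor that is linear in the step size.

More recently, Nikdan et al. (2026) feed rounding errors into the momentum and prove convergence to a neighborhood of a stationary point. Wang and Mahoney (2026) derive scaling laws for SGD with SR. Wu, Wang and Deng (2026) bound the Fisher information that a finite memory retains in mean estimation. To our knowledge, none of these works determines the bit width needed to discover an interaction.

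### 5.2 Planted problems and finite memory

Ben Arous, Gheissari and Jagannath (2020) show that Langevin dynamics recovers a spiked $k$-tensor when the signal grows faster than the dimension to the power $(k-2)/2$. They prove failure below this level from a Gibbs initialization. The competition between signal and entropy, and the exponent for equal uniform fields, come from that work. Our results add the dependence on unequal frequencies and on the embedding dimension, and Theorem 1 holds when an oracle controls the landscape.

Related sample complexities for online SGD appear in Ben Arous et al. (2021). The isolated sets of Theorem 4 are modeled on the leap complexity of Abbe, Boix-Adserà and Misiakiewicz (2023). The fact that $L$ states amplify a weak bias by a factor of order $L$ goes back to Hellman and Cover (1970). Lemma 1 below adapts the semigroup proof of the reverse Poincaré inequality (Bakry, Gentil and Ledoux 2014).

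## 6 Conclusion

For normalized LPT with fixed step sizes and small predetermined learning rates, we located the bit width needed to learn a planted interaction, up to the slack in Corollary 2. It depends on the strength of the interaction, the embedding dimension, and the collision entropies of all but the two highest-entropy fields. The lower bounds concern the update rules (1) and (2), and are not claims about every algorithm with the same memory. Large updates, mini-batches, momentum and the step-size gradient of ALPT remain open.

## Appendix A: Proofs

The constants $C,c$ may change from line to line. In the proof of Theorem 1 they do not depend on $K_0$. Besides elementary tail bounds, we use two standard inequalities.

- **Freedman's inequality** (Freedman 1975). Suppose that a martingale starts at 0, has increments bounded by $b$, and has total conditional variance at most $V$. Then its maximal absolute value exceeds $C(\sqrt{Vq}+bq)$ with probability at most $2e^{-q}$.
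- **Hypercontractivity** (O'Donnell 2014). A polynomial $Y$ of degree $j$ in independent uniform signs satisfies $\|Y\|_q\le q^{j/2}\|Y\|_2$ for $q\ge2$. Hence $\Pr(|Y|>e\,q^{j/2}\|Y\|_2)\le e^{-q}$.

We first state two lemmas. On the torus $\mathbb T=\mathbb Z_{2L}^d$, let $S_r$ be the unit shift in coordinate $r$, and put

$$G_r=\tfrac12(S_r-S_r^{-1}),\qquad M_r(p)=(1-p)\mathrm{Id}+\tfrac p2(S_r+S_r^{-1}).$$

For a function $\psi$ on $\mathbb T$, let $\nabla\psi$ be the vector of all $2d$ differences $(S_r^{\pm1}-\mathrm{Id})\psi$.

Assume $d\bar p\le\frac12$. A *reference step* is an operator $R=(1-\pi)\mathrm{Id}+\pi\prod_rM_r(p)$ with $0\le\pi\le1$ and $0\le p\le\bar p$. Its *weight* is $\lambda=\pi p$. All these operators are convolutions, so they commute. Every reference step is dominated entrywise by

$$\bar M=\prod_r\big(\mathrm{Id}+\bar p(S_r+S_r^{-1})\big),$$

whose total mass is at most $e$.

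**Lemma 1.** *Let $P$ be a product of reference steps of total weight $\Lambda$. Let $\psi$ map $\mathbb T$ into the unit ball of a Euclidean space. Then, pointwise,*

$$|\nabla P\psi|\le Cg(\Lambda),\qquad|\nabla\nabla P\psi|\le Cg(\Lambda)^2,\qquad g(\Lambda)=(\Lambda+1/d)^{-1/2}e^{-c\Lambda/L^2}.$$

For the second lemma, let $\mathcal V=\{\pm\frac12,\dots,\pm\frac{L-1}2\}$. For $|\beta|<1$, let $\mathbb P_\beta$ be the law on $\mathcal V^d$ proportional to $\big(\frac{1+\beta}{1-\beta}\big)^{\sum_rv_r}$. Its coordinates are independent. Each has the stationary law of a clipped $\pm1$ walk whose increments have mean $\beta$.

**Lemma 2.** *Let either $d$ be odd and $h(v)=\operatorname{sgn}\sum_rv_r$, or $d=1$ and $h(v)=2v/(L-1)$. Put $z=L\sqrt d\,|\beta|$. Then*

$$\operatorname{sgn}(\beta)\,\mathbf E_\beta h\ge\frac z{z+C},\qquad\mathbf E_\beta h^2\ge\frac13.$$

### Proof of Lemma 1

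A reference step gives mass at least $\frac12$ to the zero shift and at least $\lambda/4$ to each unit shift. Writing the variance as a sum over pairs of shifts gives

$$R|\psi|^2-|R\psi|^2\ge\tfrac\lambda8|\nabla\psi|^2.$$

Let $P=R_1\cdots R_J$ and $\psi_j=R_{j+1}\cdots R_J\psi$. Let $P^{(j)}$ be the product with $R_j$ omitted. By telescoping and Jensen's inequality,

$$1\ge P|\psi|^2-|P\psi|^2=\sum_jR_1\cdots R_{j-1}\big(R_j|\psi_j|^2-|R_j\psi_j|^2\big)\ge\frac18\sum_j\lambda_j|\nabla P^{(j)}\psi|^2.$$

For each $j$ we also have $|\nabla P\psi|^2\le R_j|\nabla P^{(j)}\psi|^2\le\bar M|\nabla P^{(j)}\psi|^2$. Hence $\Lambda|\nabla P\psi|^2\le8e$. Together with the trivial bound $|\nabla P\psi|^2\le8d$, this proves the first claim for $\Lambda\le2L^2$.

Now let $\Lambda>2L^2$. Include each index $j$ in a random set $V$ independently with probability $\pi_j$. Then $P$ is the average over $V$ of the product kernel $w^{\otimes d}$, where $w$ is the convolution of the one-dimensional kernels $M(p_j)$, $j\in V$.

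By Chernoff's bound, $\sum_{j\in V}p_j<\Lambda/2$ has probability at most $e^{-d\Lambda/4}$. This event contributes at most $\sqrt{8d}\,e^{-d\Lambda/4}\le Ce^{-\Lambda/8}$ to $|\nabla P\psi|$.

Outside this event, the Fourier coefficient of $w$ at frequency $l$, for $|l|\le L$, lies in $[0,e^{-\Lambda l^2/L^2}]$. Fourier inversion gives $w\ge1/(4L)$. By Parseval's identity, the functions $\zeta_\pm(u)=w(u\mp1)/w(u)-1$ satisfy

$$\mathbf E_w\zeta_\pm=0,\qquad\mathbf E_w\zeta_\pm^2\le CL^{-2}e^{-2\Lambda/L^2}.$$

The entries of $\nabla(w^{\otimes d}\psi)(u)$ are $\mathbf E[\zeta_\pm(Z_r)\psi(u+Z)]$, where $Z\sim w^{\otimes d}$. For each choice of sign, the variables $\zeta_\pm(Z_r)$ are orthogonal. Bessel's inequality therefore bounds the norm of this gradient by $CL^{-1}e^{-\Lambda/L^2}$. Both contributions are at most $Cg(\Lambda)$ when $c$ is small.

For the second claim, split $P=P'P''$ so that both weights are at least $\Lambda/2-1/(2d)$. Apply the first claim twice to $\nabla P'(\nabla P''\psi)$, and halve $c$. ∎

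### Proof of Lemma 2

By symmetry, take $\beta\ge0$. Put $\beta'=\operatorname{artanh}\beta$, $z'=L\sqrt d\,\beta'\ge z$ and $V=\sum_rv_r$. Then

$$\mathbf E_\beta h=\frac{\mathbf E_0[h\sinh(2\beta'V)]}{\mathbf E_0\cosh(2\beta'V)}.$$

We have $\mathbf E_0V^2\ge dL^2/16$ and $\mathbf E_0V^4\le3(\mathbf E_0V^2)^2$. In both cases $hV\ge0$, and these moment bounds give $\mathbf E_0[hV]\ge cL\sqrt d$. The numerator is thus at least $cz'$. The denominator is at most $e^{z'^2/2}$ by Hoeffding's lemma. This proves the first claim for $z'\le4$.

For $z'\ge4$, it suffices to show that $1-\mathbf E_\beta h\le2/z'$. In the first case,

$$1-\mathbf E_\beta h=\frac{\mathbf E_0e^{-2\beta'|V|}}{\mathbf E_0\cosh(2\beta'V)}\le\frac1{1+z'^2/8}\le\frac2{z'}.$$

In the second case, the distance from $v$ to the top level is a truncated geometric variable with mean at most $1/(2\beta')$. Hence $1-\mathbf E_\beta h\le1/(\beta'(L-1))\le2/z'$.

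Finally, $h^2=1$ in the first case. In the second, weighting by $\cosh(2\beta'v)$ can only increase the mean of $h^2$, and $\mathbf E_0h^2\ge\frac13$. ∎

### Proof of Theorem 1

We compare each row with a symmetric random walk. The comparison produces new test functions, so we control a hierarchy of them at once. Note that (5) gives $d\bar p\le\frac12$ when $K_0\ge2$.

**Step 1: removing the clipping.** Number the levels $0,\dots,L-1$. Fold $\mathbb Z_{2L}$ onto them by sending both $u$ and $2L-1-u$ to $u$. A clipped move by $\pm1$ is the image of a move by $\pm1$ in the first half of the cycle, and of a move by $\mp1$ in the second half.

We may therefore give row $(a,i)$ a position $U_{a,i}^t\in\mathbb T$, starting in the first half. Put

$$\omega_{a,i}^t=(i,U_{a,i}^t)\in\Omega_a=[n_a]\times\mathbb T,\qquad\Omega=\prod_a\Omega_a.$$

In step $s$, each column enters a set $B_a$ independently with probability $p=\eta_a^s/\Delta_{a,I_a}$. For $r\in B_a$, coordinate $r$ of row $(a,I_a)$ moves by $y\,\sigma_{\theta,a,r}(\omega_I)$. Here $\omega_I\in\Omega$ lists the selected rows before the step, and the functions $\sigma_{\theta,a,r}:\Omega\to\{\pm1\}$ are deterministic. For $D\subseteq[d]$, write $\sigma_{\theta,a,D}=\prod_{r\in D}\sigma_{\theta,a,r}$.

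**Step 2: reference operators.** The following operators act on the variable in $\Omega_a$, separately for each feature $i$. Let $R_a^s$ be the reference step with $\pi=\pi_{a,i}$ and $p=\eta_a^s/\Delta_{a,i}$, and call its weight $\lambda_{i,s}$. For a target time $t$, let $P_a^{s,t}=R_a^{s+1}\cdots R_a^t$, with total weight $\Lambda_{i,s}$. Put $g_{i,s}=g(\Lambda_{i,s})$.

The function $g$ changes by a bounded factor on intervals of length $1/(2d)$, and $\lambda_{i,s}\le1/(2d)$. Comparing sums with integrals gives

$$\sum_s\lambda_{i,s}g_{i,s}\le CL,\qquad\sum_s\lambda_{i,s}\min(1,g_{i,s})^2\le Cm,\qquad\sum_s\max_i\lambda_{i,s}g_{i,s}^2\le C\log(Ld\kappa).\tag{7}$$

For the last bound, let $i^*$ maximize $\pi_{a,i}/\Delta_{a,i}$. Then $\lambda_{i,s}/(\Lambda_{i,s}+1/d)$ is largest at $i^*$, and $\Lambda_{i,s}\ge\Lambda_{i^*,s}/\kappa$. The sum is thus at most $C\int_0^\infty(\Lambda+1/d)^{-1}e^{-2c\Lambda/(\kappa L^2)}\,d\Lambda$.

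For nonempty $D\subseteq[d]$, define

$$J_D=\pi_{a,i}\,p^{|D|}\prod_{r\in D}G_r\prod_{r\notin D}M_r(p)\;P_a^{s,t}.$$

If $|\psi|\le1$, then on feature $i$,

$$\sum_{|D|\ge1}|J_D\psi|\le\lambda_{i,s}\bar M\sum_r|G_rP_a^{s,t}\psi|\le C\sqrt d\,\lambda_{i,s}g_{i,s},\tag{8}$$

$$\sum_{|D|\ge2}|J_D\psi|\le\bar p\,\lambda_{i,s}\bar M\sum_{r<r'}|G_rG_{r'}P_a^{s,t}\psi|\le C(d-1)\bar p\,\lambda_{i,s}g_{i,s}^2.\tag{9}$$

For the first inequality in each line, single out one or two elements of $D$. Summing the absolute kernels over the remaining elements gives a kernel dominated by $\bar M$. The second inequalities follow from Cauchy–Schwarz and Lemma 1.

Let $e_s$ be the maximum over $i$ of the right side of (9). By (5) and (7), $\sum_se_s\le C/K_0$. For each $a,s,t,\theta$ and each $\omega'\in\prod_{b\ne a}\Omega_b$, define

$$\mathcal E=\frac1{e_s}\sum_{D\ne\emptyset,\ |D|\text{ even}}\sigma_{\theta,a,D}(\cdot,\omega')\,J_D,\tag{10}$$

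with $\mathcal E=0$ if $e_s=0$. By (9), this operator does not increase the supremum norm.

**Step 3: the statement to be proved by induction.** Let $\mathcal F_1$ consist of the functions $\operatorname{sgn}f_\theta$ and $\sigma_{\theta,a,D}$ on $\Omega$. For $A\subseteq[k]$, write $P_A^{s,t}=\prod_{a\in A}P_a^{s,t}$. Let $\mathcal F_{j+1}$ consist of all functions $P_A^{s,t}\phi$ and $\mathcal EP_A^{s,t}\phi$, where $\phi\in\mathcal F_j$, $A\subseteq[k]$, $s\le t\le T$, and $\mathcal E$ is any operator (10).

These classes are deterministic, and their members are bounded by 1. Since $\log|\Omega|\le C\Gamma$, we have $|\mathcal F_j|\le e^{Cj\Gamma}$.

Let $o_a^t$ be the signed measure on $\Omega_a$ that gives mass $\pi_{a,i}x_{a,i}$ to $\omega_{a,i}^t$. Write $o_A^t=\bigotimes_{a\in A}o_a^t$ and $\tau_A=\prod_{a\in A}\tau_a$. The pairing $\langle o_A^t,\phi\rangle$ is a function of the variables outside $A$. We show that, with probability at least $1-e^{-\Gamma}$,

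$$\|\langle o_A^t,\phi\rangle\|_\infty\le j^{|A|}\tau_A\qquad\text{for all }j\ge1,\ \phi\in\mathcal F_j,\ A\subseteq[k]\tag{11}$$

holds at every time $t\le T$. The case $j=1$, $A=[k]$ gives the theorem. The case $A=\emptyset$ is trivial.

**Step 4: an expansion.** Fix $j$, $\phi\in\mathcal F_j$, $A\ne\emptyset$, $t$, and values of the variables outside $A$. Put $u=j^{|A|}\tau_A$. For each $j$ there are at most $e^{Cj\Gamma}$ such choices. We may therefore discard, for each choice, events of probability $Ce^{-q}$ with $q=C_1j\Gamma$. If $C_1$ is large, their total probability over all $j$ is at most $e^{-\Gamma}/2$.

Put $z_a^s=o_a^sP_a^{s,t}$, so that $z_a^t=o_a^t$. Its increments are

$$\xi_a^s=z_a^s-z_a^{s-1}=(o_a^s-o_a^{s-1})P_a^{s,t}-o_a^{s-1}(R_a^s-\mathrm{Id})P_a^{s,t}.\tag{12}$$

Expanding the tensor product gives

$$\langle o_A^t,\phi\rangle=\langle z_A^0,\phi\rangle+\sum_{\emptyset\ne A'\subseteq A}\ \sum_{s=1}^t\big\langle\xi_{A'}^s\otimes z_{A\setminus A'}^{s-1},\phi\big\rangle.\tag{13}$$

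By Lemma 1, the first term on the right of (12) has $\ell_1$ norm at most

$$X_a^s=\pi_{a,I_a}\min\big\{2,\ C|B_a|\min(1,g_{I_a,s})\big\}.$$

The second term has norm at most $\mathbf EX_a^s$. The variables $X_a^s$ are independent of the past and bounded by $2\|\pi_a\|_\infty$. Given $I_a$, we have $\mathbf E|B_a|^2\le2dp$. Hence (7) gives

$$\sum_s\mathbf E(X_a^s)^2\le Cdm\,\nu_a^2.\tag{14}$$

Apply Freedman's inequality to the centered variables $(X_a^s)^2$. With probability at least $1-e^{-\Gamma}/2$,

$$\sum_s\|\xi_a^s\|_1^2\le C\rho_a^2\qquad\text{for all }a\text{ and all target times }t\le T.\tag{15}$$

**Step 5: bounding the terms.** We show that each part of (13) is at most $Cu/K_0$ if (11) holds at all times before $t$.

*The initial term.* Given the initial table, $\langle z_A^0,\phi\rangle$ is a polynomial of degree $|A|$ in the hidden signs. Its $L^2$ norm is at most $\prod_{a\in A}\nu_a$. By hypercontractivity and (6), outside a discarded event it is at most $e\,q^{|A|/2}\prod_{a\in A}\nu_a\le Cu/K_0$.

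*Terms with $|A'|\ge2$.* Since $P_{A\setminus A'}^{s-1,t}\phi\in\mathcal F_{j+1}$, the bound (11) at time $s-1$ gives

$$\|\langle z_{A\setminus A'}^{s-1},\phi\rangle\|_\infty\le2^kj^{|A\setminus A'|}\tau_{A\setminus A'}.\tag{16}$$

Cauchy–Schwarz and (15) give $\sum_s\prod_{a\in A'}\|\xi_a^s\|_1\le C\prod_{a\in A'}\rho_a$. By (6), these terms total at most $Cu/K_0$.

*Fluctuations of the terms with $A'=\{a\}$.* These terms are $\langle\xi_a^s,\psi^s\rangle$, where $\psi^s=\langle z_{A\setminus a}^{s-1},\phi\rangle$ is determined by the past. By (16),

$$\|\psi^s\|_\infty\le v:=\frac{2^ku}{j\tau_a}.$$

Subtract the conditional means given the hidden signs, the past and the current $\theta$. Stop the resulting martingale when (11) first fails. Its increments are at most $Cv\|\pi_a\|_\infty$, and by (14) its total conditional variance is at most $Cv^2dm\,\nu_a^2$. Outside a discarded event, Freedman's inequality bounds it by $Cvj\rho_a\le Cu/K_0$.

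*Conditional means.* We have $(1-p)\mathrm{Id}+pS_r^{\pm1}=M_r(p)\pm pG_r$. Given the sample, averaging over $B_a$ therefore applies the operator

$$\prod_r\big(M_r(p)+p\,y\,\sigma_{\theta,a,r}(\omega_I)\,G_r\big)$$

to the selected row. Expand this product over the set $D$ of factors that contribute $G_r$. The term $D=\emptyset$ cancels the second term of (12). The conditional mean of $\langle\xi_a^s,\psi^s\rangle$ is thus

$$\sum_{D\ne\emptyset}\mathbf E_{I,y}\Big[y^{|D|}\,x_{a,I_a}\,\sigma_{\theta,a,D}(\omega_I)\,(J_D\psi^s)(\omega_{a,I_a}^{s-1})\Big].\tag{17}$$

For even $|D|$, the label disappears. Fix the features $I_b$ for $b\ne a$, and average over $I_a$. The even terms sum to

$$e_s\big\langle o_A^{s-1},\mathcal EP_{A\setminus a}^{s-1,t}\phi\big\rangle$$

for one of the operators (10). By (11) at level $j+1$, this is at most $2^ke_su$ in absolute value. The sum over $s$ is at most $Cu/K_0$.

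For odd $|D|$, we have $\mathbf E[y\mid I]\,x_{a,I_a}=\delta\prod_{b\ne a}x_{b,I_b}$. Fix $I_a$, and average over the other features. This produces the factor $\delta\langle o_{[k]\setminus a}^{s-1},\sigma_{\theta,a,D}\rangle$, which is at most $\delta\tau_{[k]\setminus a}$ in absolute value by (11) at level 1. By (8), (7) and (6), the odd terms sum over $s$ to at most

$$C\delta\,\tau_{[k]\setminus a}\sqrt d\,L\,v\le C\tau_av/K_0\le Cu/K_0.$$

Altogether, $|\langle o_A^t,\phi\rangle|\le Cu/K_0\le u$ when $K_0$ is large. Induction on $t$, starting at $t=0$, proves (11). ∎

### Proof of Corollaries 1 and 2

For Corollary 1(a), note that $\rho_a\le2\Gamma\nu_a$. Take $\tau_a=2K_0\Gamma\nu_a$ for $a\ge2$, and $\tau_1=\tau_2$. Since $\tau_1=\tau_2\le\tau_a$ for all $a$,

$$\prod_{b\ne a}\tau_b\le\tau_a\prod_{b\ge3}\tau_b.\tag{18}$$

By (4), condition (6) then follows from $K_0(2K_0\Gamma)^{k-2}2^{m-m^*}\le1$, which holds for large $K$. Also $\prod_a\tau_a\le(2K_0\Gamma)^k\nu_2^2$.

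For Corollary 1(b), take all $\tau_a$ equal to $\tau=\min\{\epsilon,1,(K_0L\sqrt d)^{-1/(k-2)}\}$. Put $\Gamma=c\tau^2n_0/(dm)$ with $c$ small, and $T=\lfloor2^{\Gamma/2}\rfloor$. The hypotheses of Theorem 1 hold for large $n_0$.

For Corollary 2, we have $m^*=O(\log n)$. For $m\le m^*$ and polynomial $T$, we may therefore take $\Gamma=O(N+d\log n)$. Then $(K\Gamma)^k2^{-H_2}\to0$, and Corollary 1(a) gives the lower bound. Theorem 2 with $\epsilon=0.1$ gives the upper bound. ∎

### Proof of Theorem 2

If $d$ is even, the last column affects nothing else, and dropping it changes $m^*$ by at most $\frac12$. We therefore analyze odd $d$.

Put $v_{a,i,r}=x_{a,i}(\tilde w_{a,i,r}+\frac12)\in\mathcal V$. Let $h$ be the first function of Lemma 2 for normalized LPT, and the second for plain LPT. Define

$$\mu_a=\sum_i\pi_{a,i}h(v_{a,i}),\qquad\alpha_a=\sum_i\pi_{a,i}|h(v_{a,i})|\in[1/L,1].$$

In both cases, the update adds $p\,y\chi(I)\prod_{b\ne a}h(v_{b,I_b})$ to each coordinate of $v_{a,I_a}$ before clipping and rounding. Here $p$ is proportional to $\eta_a^t$.

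Thus each coordinate *attempts* a unit move with probability $p\prod_{b\ne a}|h(v_{b,I_b})|$, and an attempt that would leave $\mathcal V$ has no effect. Given an attempt in field $a$, its row has law $\pi_a$. Its direction is independent of the row and has mean

$$\beta=\delta\prod_{b\ne a}\frac{\mu_b}{\alpha_b}.\tag{19}$$

**Refreshing a field.** To *refresh* field $a$, train only this field for a fixed period. The bias $\beta$ is constant during this period.

Drive all initial values of one integer with the same attempts. They merge once the unclipped walk has moved by $L$. The mean number of attempts needed is $(L/\beta)\tanh(L\operatorname{artanh}\beta)\le L^2$. Hence each block of $2L^2$ attempts merges them with probability at least $\frac12$.

Suppose that no step contains two attempts, and put $T_1=CdL^2\pi_{\min}^{-1}\log(nd/\zeta)$. After at least $T_1$ attempts, the rows are within total variation $\zeta$ of independent draws from $\mathbb P_\beta$. With probability at least $1-\zeta$, this many attempts occur in $4T_1/(dp)$ steps of normalized LPT, or in $4T_1L^{k-1}/p$ steps of plain LPT.

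If the table has one column, take $p=\frac12$. The argument also allows $p=1$. Otherwise take $p=\zeta/(4dT_1)$. This satisfies (5) for large $C$, and the probability that some step of the period contains two attempts is at most $\zeta$.

Up to an error of $C\zeta$ per refresh, we may therefore assume that a refresh draws the rows independently from $\mathbb P_\beta$.

**The effect of one refresh.** Put $\bar h=\mathbf E_\beta h$ and $z=L\sqrt d\,|\beta|\ge L\sqrt d\,\delta\prod_{b\ne a}|\mu_b|$. The new $\mu_a$ has mean $\bar h$ and variance $\nu_a^2\operatorname{Var}h\le\nu_a^2(1-\bar h^2)$. We use three consequences of Lemma 2.

(i) For every $\beta$, we have $\Pr(|\mu_a|\ge\nu_a/2)\ge c$. Indeed, $\mathbf E\mu_a^2\ge\max(\bar h^2,\nu_a^2/3)$ and $\mathbf E\mu_a^4\le C(\bar h^4+\nu_a^4)$, so the Paley–Zygmund inequality applies.

(ii) Let $0<u\le\frac12$ and $z\ge Gu$, where $G$ exceeds a large constant. Then

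$$\Pr\big(|\mu_a|<\min(2u,\tfrac12)\big)\le\frac{C\nu_a^2}{Gu^2}.$$

Indeed, $\frac23|\bar h|\ge\min(2u,\frac12)$. Chebyshev's inequality bounds the probability by $9\nu_a^2(\bar h^{-2}-1)\le C\nu_a^2(z^{-1}+z^{-2})$.

(iii) We have $\mathbf E[1-\operatorname{sgn}(\beta)\mu_a]\le C/z$.

**The schedule.** Put $G=2^{m-m^*-k}$. The hypothesis makes $G\epsilon^2$ as large a constant as we wish. Call the table *good* if $|\mu_1|,|\mu_2|\ge\frac12$ and $|\mu_a|\ge\nu_a/2$ for all $a\ge3$.

Let $l_0=\lceil\log_2(1/\nu_2)\rceil$. A *round* first refreshes fields $2,\dots,k$. It then makes $l_0+1$ refreshes that alternate between fields 1 and 2, starting with field 1.

By (i), the first part of a round gives $|\mu_a|\ge\nu_a/2$ for all $a\ge2$, with probability at least $c^{k-1}$. In that case, (4) shows that a refresh of field 1 has $z\ge G|\mu_2|$, and a refresh of field 2 has $z\ge G|\mu_1|$. Apply (ii) successively with $u_l=\min(2^{l-1}\nu_2,\frac12)$ for $l=0,\dots,l_0$. Since $\nu_1\le\nu_2$, the failure probabilities total at most $C/G$. So a round ends in a good table with probability at least $c^{k-1}/2$, from any start.

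In a good table, every refresh has $z\ge G$. By (ii) with $u=\frac12$, a round keeps the table good except with probability $C(k+(l_0+1)\nu_2^2)/G\le C/G$. After $C\log(1/\epsilon)$ rounds, the table is therefore good with probability at least $1-\epsilon/3$.

Finally, refresh fields $1,\dots,k$ once more. By (ii), (iii) and Markov's inequality, each of these refreshes gives $\operatorname{sgn}(\beta)\mu_a\ge1-\epsilon/(2k)$, except with total probability $C/(G\epsilon)\le\epsilon/3$. The last refresh makes $\prod_a\mu_a$ positive. The alignment equals $\prod_a\sum_i\pi_{a,i}\operatorname{sgn}h(v_{a,i})$. Since $1-\operatorname{sgn}s\le2(1-s)$ for $|s|\le1$, it is at least $1-\epsilon$.

There are $T_2\le C\log(1/\epsilon)\log n$ refreshes in total. Taking $\zeta=c\epsilon/T_2$ gives the stated probability and sample bounds. ∎

### Proof of Theorem 3

Take $\tau_a=K'\sqrt\Gamma\,\nu_a$ for $a\ge2$ and $\tau_1=\tau_2$, where $K'$ is a large constant. By (18) and the hypothesis on $m$,

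$$\beta_a:=\delta\prod_{b\ne a}\tau_b\le\frac{\tau_a}{K'L}.$$

Fix a column. With the linear loss, its gradient does not involve the other columns. We may therefore use the notation of the preceding proof, with $h(v)=2v/(L-1)$. We show that at all times $t\le T$,

$$|\mu_a|\le\tau_a\alpha_a,\qquad\Big|\sum_i\pi_{a,i}\operatorname{sgn}v_{a,i}\Big|\le\tau_a\qquad\text{for all }a.\tag{20}$$

Multiplying over $a$ then gives the theorem. The bounds are trivial if $\tau_a\ge1$, so consider a field with $\tau_a<1$.

Let $i_j$ be the row of the $j$-th attempt in this field and column. Using auxiliary randomness, represent its direction as $+1$ exactly when $Y_j\le(1+\beta)/2$. Here $\beta$ is the current value of (19) and $Y_j$ is uniform on $[0,1]$. Given the past and the occurrence of an attempt, the pair $(i_j,Y_j)$ always has the same product law. These pairs, extended by fresh copies after time $T$, are therefore independent of each other and of the initial table.

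Drive two comparison chains $v^+$ and $v^-$ with these pairs, using the constant biases $+\beta_a$ and $-\beta_a$. Start them in their stationary product laws, coupled with the uniform initial values so that $v^-\le v\le v^+$. By (19), this order persists up to and including the first time at which (20) fails.

After any fixed number of attempts, each comparison chain has independent rows. Their laws have density $1\pm CL\beta_a$ relative to the uniform law. Apply Hoeffding's inequality to the nondecreasing functions $h$, $\operatorname{sgn}$ and $\max(h,0)$. Take a union bound over both chains and over all attempts, fields and columns. With probability at least $1-e^{-\Gamma}$, every one of these $\pi_a$-weighted averages is within

$$CL\beta_a+C\nu_a\sqrt\Gamma\le C\tau_a/K'$$

of its mean under the uniform law. By monotonicity, the same holds for $v$ while the order persists.

The three uniform means are $0$, $0$ and at least $\frac14$. For large $K'$, we obtain $\alpha_a\ge\frac18$, and the two centered averages are at most $\tau_a/8$ in absolute value. Hence (20) has no first failure. ∎

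### Proof of Theorem 4

A row has $S=L^d$ possible values. Let $o_a\in\mathbb R^S$ be the row vector whose entry at $w$ is $n_0^{-1}\sum_{i:\tilde w_{a,i}=w}x_{a,i}$. It suffices to keep $\|o_a\|_1\le\tau$ for all $a\in W$, for some $\tau\le\epsilon$.

**One step.** Fix $a\in W$, and put $p_s=\min(1,d\eta_a^sg_1/\Delta)$. The selected row moves with probability at most $p_s$. Its transition matrix therefore has the form $\mathrm{Id}+p_s(R_y-\mathrm{Id})$, where the stochastic matrix $R_y$ depends on the label and on the other selected rows.

The two labels push each coordinate in opposite directions. So every move to an adjacent grid point has probability at least $2^{-d}g_0/(dg_1)$ under $R_+$ or under $R_-$.

Write $F=F_0+x_aF_1$, where $F_0$ and $F_1$ do not involve field $a$. Let $\bar R_s$ be the average of $\sum_y\frac{1+yF_0}2R_y$ over the features of the other fields. Its entries between adjacent grid points are at least

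$$\gamma=\frac{1-\|F\|_\infty}2\cdot\frac{2^{-d}g_0}{dg_1}.$$

With $h_s=p_s/n_0$, we have

$$o_a^s=o_a^{s-1}\big(\mathrm{Id}+h_s(\bar R_s-\mathrm{Id})\big)+h_sb_s+\xi_s.\tag{21}$$

Here $\xi_s$ is a martingale difference, and

$$b_s=\mathbf E_I\big[F_1\cdot\tfrac12(R_+-R_-)(\tilde w_{a,I_a},\cdot)\big].$$

Every monomial of $F_1$ contains at least two fields of $W$. Hence $\|b_s\|_1\le2^k\tau^2$ as long as $\|o_b^{s-1}\|_1\le\tau$ for all $b\in W$.

**One window.** Divide time into windows, ending each as soon as its sum of $h_s$ reaches 1. This sum is then at most 2. For $n_0\ge2S$, a complete window contains $S$ consecutive pieces, each with sum at least $1/(2S)$.

Any two grid points are joined by a path of fewer than $S$ edges. Consider the event that the chain follows this path by making one jump in each of the first pieces, and makes no other jump. It shows that the product of the stochastic matrices in (21) over a complete window has all entries at least $\gamma_0=e^{-4}(\gamma/2S)^S$. This product therefore maps $o_a$ to a vector of norm at most

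$$(1-\gamma_0)\|o_a\|_1+|\bar x_a|,$$

where $\bar x_a$ is the total mass of $o_a$, which is constant in time.

Put $\tau=\min(\epsilon,2^{-k-3}\gamma_0)$ and $\epsilon'=\gamma_0\tau/24$. Each entry of $\xi_s$ is bounded by $2/n_0$ and has conditional variance at most $h_s/n_0$. By Freedman's inequality, all partial sums of $\xi_s$ within a given window have norm at most $\epsilon'$, except with probability $e^{-c'n_0}$. By Hoeffding's inequality, the same probability bound holds for $|\bar x_a|\le\|o_a^0\|_1\le\epsilon'$. For small $c$, a union bound covers all fields of $W$ and all windows up to time $e^{cn_0}$.

Now iterate (21) inside a window. The matrices that multiply $\xi_s$ and $\xi_{s+1}$ differ by at most $2h_{s+1}$ in $\ell_1$ operator norm. Summation by parts therefore bounds the contribution of the noise by $5\epsilon'$. The terms $h_sb_s$ contribute at most $2^{k+1}\tau^2\le\gamma_0\tau/4$.

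If $\|o_a\|_1\le\tau/2$ at the start of a window, the norm thus stays at most $\tau$ during the window. At its end, the norm is at most

$$(1-\gamma_0)\frac\tau2+\frac{\gamma_0\tau}4+6\epsilon'=\frac\tau2.$$

Induction on time, simultaneously for all $a\in W$, completes the proof. ∎
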